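# Data-driven Optimistic Optimization without Forced Exploration: Minimax Regret under One-point Convexity

Claude

*Autonomous unpublished manuscript*

We study online contextual decision-making with a nonlinear prediction model that has $d$ unknown parameters and is one-point convex with constant $\alpha$. Cao and Gao obtained regret $\tilde O(d^{3/2}\sqrt N)$ over $N$ rounds, plus the cost of an exploration phase that enforces an eigenvalue condition and a gradient-stability condition. We show that, when reward errors are controlled by prediction errors, optimism attains $\sqrt N$-regret for arbitrary contexts without the exploration phase and without either condition. For models that are one-point convex at every parameter, the minimax regret is $\tilde\Theta(\min\{N,d^{(1+k_\alpha)/2}\sqrt N\})$, where $k_\alpha$ solves an explicit scalar equation. In particular, the rate $d^{3/2}\sqrt N$ is attainable without an eigenvalue condition exactly when $\alpha\ge\sqrt2-1$. If the gradients do not vanish, or if the eigenvalue condition is kept, the regret improves to the linear-bandit rate $\tilde O(d\sqrt N)$.

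*Key words:* contextual optimization; optimism principle; nonlinear bandits; one-point convexity; minimax regret

## 1. Introduction

In many operational problems, a decision-maker observes a context, takes a decision, and uses the resulting response to update a parametric prediction model. For linear and generalized linear models, acting optimistically gives regret $\tilde O(d\sqrt N)$ however the contexts and feasible decisions are generated [1, 7].

For general nonlinear models, the usual approach is to explore at random until the parameter is known accurately, and then to linearize. Cao and Gao [4] developed this approach under the name *data-driven optimistic optimization* (DOO). Their structural assumption is one-point convexity. Their main result, Theorem 3, bounds the regret by $O(\tau)+\tilde O(d^{3/2}\sqrt N)$, where $\tau$ is the number of exploration rounds. The theorem also needs a design matrix whose smallest eigenvalue grows at a prescribed rate, and gradients that are stable near the true parameter (their Assumption 5). To secure both, they use i.i.d. contexts and take $\tau$ of order $d^3\sqrt N$.

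This leaves two questions. Can the factor $\sqrt d$ separating their bound from the linear rate be removed? And what is achievable when the available decisions do not allow every parameter direction to be explored? We answer both.

(I) We prove that one-point convexity alone limits how fast prediction errors grow under extrapolation (Section 2). As a result, optimism has regret $\tilde O(d^{(1+k)/2}\sqrt N)$ with no forced exploration, eigenvalue condition, gradient stability, or distributional assumption on contexts (Theorem 2). One can always take $k=1/\alpha$, with only one derivative. For smooth models with non-vanishing gradients one can take $k=1$. These results use a global form of the reward assumption in [4], and the local form provably does not suffice (Remark 1).

(II) For models that are one-point convex at every parameter, we determine the optimal exponent (Theorems 2 and 3). It corresponds to the root $k=k_\alpha\ge1$ of
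$$
k\max_{0\le u\le1}\frac{1+u}{1+u^k}=\frac1\alpha. \tag{1}
$$
For $\alpha=1$, $\sqrt2-1$ and $1/4$, the minimax rates are $d\sqrt N$, $d^{3/2}\sqrt N$ and $d^2\sqrt N$, respectively.

(III) Under the eigenvalue condition of [4] and their local reward assumption, we show that their own algorithm, run with a smaller radius, has regret $O(\tau)+\tilde O(d\sqrt N)$ for every $\alpha$ (Theorem 4). Gradient stability is not needed. With a well-conditioned exploration distribution, the total regret including exploration is $\tilde O(d\sqrt N)$, which is optimal.

### Related Literature

*Smooth Parametric Bandits.* Besides [4], the closest work is the GO-UCB algorithm of Liu and Wang [12]. It explores uniformly and then uses a gradient-based ellipsoid. Its regret is $\tilde O(d^2\sqrt N)$ divided by the strong-convexity constant of the exploration loss. It does not assume pointwise one-point convexity, but like [4] it needs exploration that identifies the whole parameter.

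*Eluder Dimension.* Our exploration-free algorithm is optimism over a least-squares-type confidence set, as in Russo and Van Roy [14]. We also borrow their device of bounding the sorted errors. Their bound for generalized linear models requires a link whose derivative is bounded away from zero; see [2] for a recent localized analysis. Monotonicity of the link is not enough, since a ReLU already has exponential eluder dimension [6, 11]. Our contribution is a sharp polynomial complexity bound for one-point convex models, which may have flat points and need not be functions of a single index.

*Ridge and Polynomial Bandits.* Huang et al. [8] and Rajaraman et al. [13] study polynomial and ridge rewards on the unit ball. There, tailored algorithms improve on the eluder bound: for degree $k$, the rate $\sqrt{d^{k+1}N}$ becomes $\sqrt{d^kN}$ [8]. Our lower bound shows that for signed powers no such improvement is possible when decision sets adapt to the history.

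Section 2 presents the model and its geometry, and Section 3 sizes the uncertainty sets. Section 4 contains the regret bounds, and Section 5 gives two applications. Proofs follow the references.

## 2. Contextual Decision-making under One-point Convexity

### 2.1. Model

In round $n=1,\dots,N$, the decision-maker sees a context $X_n\in\mathcal X$ and a decision set $\mathcal A_n\subset\mathcal A$. Both may depend arbitrarily on the past. She picks $A_n\in\mathcal A_n$ and observes
$$
Y_n=\phi(f_{\theta^*}(Z_n))+\epsilon_n,\qquad Z_n=(X_n,A_n).
$$
Her expected reward is $r_n(Z_n;\theta^*)\in[0,\beta_r]$. The functions $\phi,f,r_n$ are known, and $\theta^*\in\Theta\subset\mathbb R^d$ is unknown. Define
$$
\mathsf{reg}_n=\max_{a\in\mathcal A_n}r_n(X_n,a;\theta^*)-r_n(Z_n;\theta^*),\qquad \mathsf{Regret}_N=\sum_{n=1}^N\mathsf{reg}_n .
$$
We assume that maxima are attained by measurable selections. Unmarked norms are Euclidean or operator norms, $\|v\|_V^2=v^\top Vv$, and $\mathbb B(\theta,\gamma)$ is a closed ball. Derivatives are with respect to $\theta$. Conditions involving $z$ are required for all $z\in\mathcal X\times\mathcal A$.

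**Assumption 1.** *Let $\mathcal H_n$ be the information available just before $Y_n$ is observed. Then $\mathbb E[e^{u\epsilon_n}\mid\mathcal H_n]\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$.*

**Assumption 2.** *The set $\Theta\subset\mathbb B(0,\beta_\Theta)$ is convex and compact. The maps $\theta\mapsto f_\theta(z)$ and $\phi$ are continuously differentiable, $\|\nabla f_\theta(z)\|\le\kappa_f$ on $\Theta$, and $\phi'\ge\underline\kappa_\phi>0$ on the range of $f$.*

Fix $\alpha\in(0,1]$ and write $p=1/\alpha$. Call $\vartheta\in\Theta$ a *center* if
$$
\big(f_\theta(z)-f_\vartheta(z)\big)\,\nabla f_\theta(z)^\top(\theta-\vartheta)\ \ge\ \alpha\big(\nabla f_\theta(z)^\top(\theta-\vartheta)\big)^2\qquad\text{for all }\theta\in\Theta\text{ and all }z. \tag{2}
$$

**Assumption 3 (one-point convexity).** *The true parameter $\theta^*$ is a center.*

For the identity link, this is Assumption 3 of [4]. For other links, their version has $\phi\circ f$ in the first factor. The two versions are equivalent up to the value of $\alpha$ when $\phi'$ is also bounded above.

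**Assumption 4.** *For all $\theta\in\Theta$ and all $n$, $|r_n(z;\theta)-r_n(z;\theta^*)|\le\mu|f_\theta(z)-f_{\theta^*}(z)|$.*

This holds whenever the reward is a Lipschitz function of the prediction. In Section 4.3 we use instead the local version from [4].

**Assumption 4'.** *For all $\theta\in\Theta\cap\mathbb B(\theta^*,\gamma)$ and all $n$,*
$$|r_n(z;\theta)-r_n(z;\theta^*)|\le\mu|f_\theta(z)-f_{\theta^*}(z)|+\hbar\|\theta-\theta^*\|^2 .$$

The notation $\tilde O$ hides logarithms and the constants in the assumptions.

### 2.2. Geometry of One-point Convex Models

**Lemma 1.** *Let Assumption 2 hold, let $\vartheta$ be a center, and fix $z$.*

*(i) For $\theta\in\Theta$, the function $\psi(t)=f_{\vartheta+t(\theta-\vartheta)}(z)-f_\vartheta(z)$ is monotone on $[0,1]$. Moreover, $\psi(t)=\lambda_t\psi(1)$ for some $\lambda_t\in[t^p,1]$.*

*(ii) If $\mathbb B(\vartheta,\gamma)\subset\Theta$ and $g=\nabla f_\vartheta(z)\ne0$, then $f_\theta(z)=f_\vartheta(z)$ for all $\theta\in\mathbb B(\vartheta,\gamma)$ with $g^\top(\theta-\vartheta)=0$.*

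Part (ii) says that the level set through a center is flat. It also shows a limit of the assumption. The model $f_\theta=\theta_1\theta_2$ has curved level sets where $\theta_1\theta_2\neq0$, so the rank-one model of [4, Section 5.2] does not satisfy Assumption 3 in general.

**Remark 1.** Suppose Assumption 4' holds with every point of $\Theta$ in the role of $\theta^*$. Then Assumption 4 follows. Indeed, cut $[\theta^*,\theta]$ into $J$ equal pieces. The increments of $f$ have a common sign by Lemma 1(i), and the quadratic terms sum to $O(1/J)$.

Assumption 4' at $\theta^*$ alone does not suffice without an eigenvalue condition. Take $f\equiv0$, $r(a;\theta)=(1+a\sin\pi\theta)/2$, $a=\pm1$ and $\theta^*=\pm1/2$. Every policy then has expected regret at least $N/2$ for one of the two parameters.

Let $P(k)$ denote the left side of (1). It is continuous and strictly increasing on $[1,\infty)$, with $P(1)=1$ and $k\le P(k)\le2k$. Hence $k_\alpha$ is well defined and lies in $[1/(2\alpha),1/\alpha]$. Direct calculation gives $P(2)=1+\sqrt2$ and $P(3)=4$.

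**Example 1 (Signed powers).** For $k\ge1$, let $\psi_k(t)=\operatorname{sign}(t)|t|^k$. Then
$$
\psi_k'(s)\,|s-t|\le P(k)\,|\psi_k(s)-\psi_k(t)|\qquad\text{for all }s,t\in\mathbb R. \tag{3}
$$
By symmetry, scaling and continuity, it is enough to check $s=1$. For $t\in[-1,0]$, this is the definition of $P(k)$. For other $t$, we have $|1-t|\le|1-\psi_k(t)|$ and $k\le P(k)$. Thus, if $f_\theta(z)$ is $\psi_k$ applied to an affine function of $\theta$, every parameter is a center with $\alpha=1/P(k)$. ♣

### 2.3. An Extrapolation Inequality

Write $h_z(\theta)=f_\theta(z)-f_{\theta^*}(z)$. Let $\Theta_0\subset\Theta$ be a known set containing $\theta^*$. We say that the model *extrapolates on $\Theta_0$ with order $k\ge1$ and constant $B$* if, for all $z$, all $\theta,\theta_1,\dots,\theta_J\in\Theta_0$ and all $c\in\mathbb R^J$,
$$
|h_z(\theta)|\le B\,(1+\|c\|_1)^{k-1}\Big(\sum_{j=1}^J|c_j|\,|h_z(\theta_j)|+\kappa_f\|e\|\Big),\qquad e=\theta-\theta^*-\sum_{j=1}^Jc_j(\theta_j-\theta^*). \tag{4}
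$$
Linear models satisfy (4) with $k=B=1$. The next result is our main structural tool.

**Proposition 1.** *Under Assumptions 2 and 3, inequality (4) holds in each of the following cases.*

*(a) With no further assumption: $\Theta_0$ is the set of centers, and $k=B=1/\alpha$.*

*(b) If every point of $\Theta$ is a center and $\mathbb B(\theta^*,\gamma)\subset\Theta$: $\Theta_0=\{\theta:\mathbb B(\theta,\gamma)\subset\Theta\}$, $k=k_\alpha$, and $B$ depends only on $\alpha$ and $\beta_\Theta/\gamma$.*

*(c) If $\mathbb B(\theta^*,\gamma)\subset\Theta$ and $\sup_{\theta\in\Theta}\|\nabla^2f_\theta(z)\|\le\chi\|\nabla f_{\theta^*}(z)\|$ for all $z$: $\Theta_0=\Theta$, $k=1$, and $B=3(2\beta_\Theta\max\{1/\gamma,2\chi\})^{1/\alpha}$.*

Case (b) is the situation in which (2) is verified without prior knowledge of $\theta^*$. Case (c) covers models with bounded Hessians whose gradients at $\theta^*$ are bounded away from zero. It places no condition on the directions spanned by those gradients.

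To prove (a), we move the negative coefficients to the other side, so that two convex combinations nearly coincide. We then reach each combination by successive contractions toward centers. In the right order, the factors $t^p$ from Lemma 1 telescope. For (b), using centers on both sides of a point yields a delay differential inequality, whose characteristic equation is (1). See Appendix EC.1.

## 3. Radius Selection

Let $\Phi'=\phi$, and define the quasi-likelihood estimator
$$
\hat\theta_n\in\arg\min_{\theta\in\Theta}\ \sum_{i<n}\big[\Phi(f_\theta(Z_i))-Y_if_\theta(Z_i)\big]. \tag{Oracle}
$$
Its first-order condition at an interior point is the estimating equation used in [4]. Put $\hat V_n=\sum_{i<n}\nabla f_{\hat\theta_n}(Z_i)\nabla f_{\hat\theta_n}(Z_i)^\top$. For $\delta\in(0,1)$ and $b,L>0$, let
$$
\varrho(b,L)=\frac{\sigma}{b}\sqrt{8d\log\Big(1+\frac{2bL\beta_\Theta N}{\sigma}\Big)+8\log\frac{4N}\delta}.
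$$

**Theorem 1 (Radius selection).** *Let Assumptions 1 and 2 hold.*

*(i) Set $\rho=\varrho(\underline\kappa_\phi/2,\kappa_f)$. With probability at least $1-\delta$, $\sum_{i<n}h_{Z_i}(\hat\theta_n)^2\le\rho^2$ for all $n\le N$.*

*(ii) Suppose also that Assumption 3 holds and $\|\nabla^2f_\theta(z)\|\le\hbar_f$ on $\Theta$. Set $\hat\rho=\varrho(\alpha\underline\kappa_\phi,\kappa_f+2\beta_\Theta\hbar_f)$. With probability at least $1-\delta$, $\|\hat\theta_n-\theta^*\|_{\hat V_n}\le\hat\rho$ for all $n\le N$. In this part, $\hat\theta_n$ may be any stationary point of (Oracle).*

Part (i) is a standard bound of the type used in [14]. Part (ii) reduces the radius in [4, Theorem 2] from $\tilde O(d)$ to $\tilde O(\sqrt d)$. The saving comes from controlling the score only in the direction $\theta-\theta^*$.

## 4. Data-driven Optimistic Optimization

### 4.1. Performance Guarantees without Forced Exploration

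**Algorithm 1.** For $n=1,\dots,N$:

1. Compute $\hat\theta_n$ from (Oracle), and set
$$\Theta_n=\Big\{\theta\in\Theta_0:\ \sum_{i<n}\big(f_\theta(Z_i)-f_{\hat\theta_n}(Z_i)\big)^2\le\rho^2\Big\}.$$
2. Choose $(A_n,\tilde\theta_n)\in\arg\max_{a\in\mathcal A_n,\,\theta\in\Theta_n}r_n(X_n,a;\theta)$. If $\Theta_n$ is empty, choose any decision.
3. Play $A_n$ and observe $Y_n$.

These optimization problems can be non-convex, and we make no running-time claim for this algorithm.

**Theorem 2 (Regret without exploration).** *Let Assumptions 1–4 hold. Take any $(\Theta_0,k,B)$ satisfying (4), such as those in Proposition 1. Set*
$$
D=2d\log\Big(1+\frac{4N\beta_\Theta^2\kappa_f^2}{\rho^2}\Big),\qquad \Gamma=4\mu B\rho\,(1+\sqrt{2D})^k .
$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathsf{Regret}_N\le2\beta_rD+2\Gamma\sqrt N=\tilde O\big(d^{(1+k)/2}\sqrt N\big).
$$
*If every suboptimal decision loses at least $\Delta_{\min}>0$, then on the same event $\mathsf{Regret}_N\le2\beta_rD+2\Gamma^2/\Delta_{\min}$.*

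In case (a), the exponent of $d$ is below $3/2$ whenever $\alpha>1/2$. In case (b), it is below $3/2$ whenever $\alpha>\sqrt2-1$. In case (c), it equals $1$ for every $\alpha$. The gap-dependent bound is polylogarithmic in $N$, which an exploration phase of length $\sqrt N$ generally rules out.

The proof does not linearize the model. It applies the elliptical potential lemma to the *optimistic parameters*, in *reverse* time order. This writes a typical $\tilde\theta_i-\theta^*$ as a combination of later vectors $\tilde\theta_n-\theta^*$ with small coefficients. The later parameters must fit the data from round $i$ on average, and (4) transfers their accuracy back to $\tilde\theta_i$.

### 4.2. Minimax Regret

Let $\mathfrak M(d,\alpha)$ be the class of problems satisfying Assumptions 1–4 in which:

- $\phi$ is the identity and $\sigma=\mu=\beta_r=\kappa_f=1$;
- $\Theta=\mathbb B(0,1)$ and $\|\theta^*\|\le1/2$;
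- every point of $\Theta$ is a center.

A policy may know everything about the problem except $\theta^*$.

**Theorem 3 (Minimax regret).** *For each $\alpha\in(0,1]$ there are constants $c_\alpha,C_\alpha,d_\alpha>0$ such that, for all $d\ge d_\alpha$ and $N\ge2$,*
$$
c_\alpha\min\big\{N,\ d^{\frac{1+k_\alpha}2}\sqrt N\big\}\ \le\ \inf_{\text{policies}}\ \sup_{\mathfrak M(d,\alpha)}\mathbb E[\mathsf{Regret}_N]\ \le\ C_\alpha\min\big\{N,\ (d\log N)^{\frac{1+k_\alpha}2}\sqrt N\big\}.
$$
*The lower bound holds for one infinitely differentiable model with Gaussian noise, in which the reward equals the response. Its Hessians have norm at most $1$ when $N\ge d^{2+k_\alpha}$.*

Thus, in this class, the rate $\tilde O(d^{3/2}\sqrt N)$ is achievable without an eigenvalue condition if and only if $\alpha\ge\sqrt2-1$.

In the lower bound, the decisions are the vertices of a cube. In each round, the environment withdraws those that are unusually informative under the current posterior. At least half remain. By concentration of measure, a remaining vertex is likely to be close to the best one until the learner has gathered order $d$ nats of information.

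### 4.3. Performance Guarantees with Initial Exploration

We now turn to the algorithm of [4], changing only its radius. After $\tau$ exploration rounds, it plays
$$
A_n\in\arg\max_{a\in\mathcal A_n}\ r_n(X_n,a;\hat\theta_n)+\hat\rho\,\|\nabla r_n(X_n,a;\hat\theta_n)\|_{\hat V_n^{-1}}, \tag{5}
$$
where $\hat\theta_n$ is any stationary point of (Oracle). Taylor expansions over the uncertainty set require that set to lie in $\Theta$, so we assume explicitly that $\theta^*$ is interior.

**Theorem 4 (Regret with exploration).** *Let Assumptions 1, 2, 3 and 4' hold, with $\mathbb B(\theta^*,\gamma)\subset\Theta$. Suppose $\|\nabla^2f\|\le\hbar_f$ and $\|\nabla^2r_n\|\le\hbar_r$ on $\Theta$, and put $H=18\mu\hbar_f+4\hbar+\hbar_r$. Let $(\gamma_n)_{n>\tau}$ be non-increasing, with $0<\gamma_n\le\gamma/2$. With probability at least $1-\delta$, if $\lambda_{\min}(\hat V_n)\ge\hat\rho^2/\gamma_n^2$ for all $\tau<n\le N$, then*
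$$
\mathsf{Regret}_N\le\beta_r\tau+(\beta_r+3\mu\hat\rho)\sqrt{2dN\log\Big(1+\frac{N\kappa_f^2\gamma^2}{\hat\rho^2}\Big)}+H\sum_{n=\tau+1}^N\gamma_n^2 .
$$

At the scale $\gamma_n\asymp n^{-1/4}$ used in [4], this is $\beta_r\tau+\tilde O(d\sqrt N)$. Treating the Taylor remainder as generic misspecification would multiply the last term by $\sqrt d$; compare [10]. Lemma 1(ii) avoids this loss, and so the exploration phase can be short.

**Corollary 1.** *In the setting of Theorem 4, suppose the exploration pairs $Z_1,\dots,Z_\tau$ are i.i.d. with $\mathbb E[\nabla f_\theta(Z)\nabla f_\theta(Z)^\top]\succeq\underline\lambda I$ for all $\theta\in\Theta$. With $\tau$ as in (EC.6), with probability at least $1-2\delta$,*
$$
\mathsf{Regret}_N=\tilde O\Big(d\sqrt N+\sqrt{dN/\underline\lambda}+d/\underline\lambda\Big).
$$

If $\underline\lambda$ is of order $1/d$, this gives $\tilde O(d\sqrt N)$, because $\min\{N,d^2\}\le d\sqrt N$. The rate is optimal. Linear bandits on the unit ball satisfy the hypotheses with $\underline\lambda=1/d$, and their minimax regret is $\Omega(d\sqrt N)$ for $N\ge d^2$ [9, Theorem 24.2].

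## 5. Applications

### 5.1. Power-law Responses

The pressure drop along a pipe is commonly modeled as a multiple of $\psi_k(\text{flow})$, with $k=2$ or $k\approx1.85$. Suppose the flow is $v(z)^\top\theta^*+b(z)$, where $\theta^*$ is an unknown demand vector with $\|\theta^*\|\le1/2$, and $v$ and $b$ are bounded. Let the reward be a bounded Lipschitz function of the pressure drop.

The derivative of $\psi_k$ vanishes at zero flow, so the usual generalized linear bounds do not apply. Neither of these two links is a polynomial. Example 1 and Theorem 2 give regret $\tilde O(d^{(1+k)/2}\sqrt N)$ under arbitrary operating constraints $\mathcal A_n$.

### 5.2. Assortment Revenue

Suppose product $j$ has price $\pi_j\in[0,1]$ and attraction $x_j^\top\theta\ge0$, and only the revenue is observed. The expected revenue of an assortment $a$ is
$$
f_\theta(x,a)=\frac{\sum_{j\in a}\pi_jx_j^\top\theta}{W_\theta},\qquad W_\theta=1+\sum_{j\in a}x_j^\top\theta\in[1,\bar W].
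$$
Differentiation gives $\nabla f_\theta^\top(\theta-\vartheta)=(f_\theta-f_\vartheta)W_\vartheta/W_\theta$. So every parameter is a center with $\alpha=1/\bar W$, although the model is not generalized linear.

Moreover, $W_\theta h_z(\theta)=W_{\theta^*}\nabla f_{\theta^*}(z)^\top(\theta-\theta^*)$. Hence (4) holds on $\Theta$ with $k=1$ and $B=\bar W$. Theorem 2 gives regret $\tilde O(\bar Wd\sqrt N)$ for arbitrary features and availability.

## 6. Concluding Remarks

One-point convexity is enough for square-root regret. When it holds at every parameter, its constant determines the optimal power of the dimension. Non-vanishing gradients or well-conditioned exploration restore the linear rate.

Three questions remain open. If (2) is assumed only at $\theta^*$, we know only that the optimal exponent lies between $(1+k_\alpha)/2$ and $(1+1/\alpha)/2$. Our lower bound uses adaptive decision sets, and the exponent for i.i.d. contexts may be smaller. Finally, we do not know whether Theorem 2 can be attained in polynomial time.

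# Proofs of Statements

## Appendix EC.1: Proofs for Section 2

Throughout this appendix, $z$ is fixed and omitted from the notation.

### EC.1.1. Proof of Lemma 1

(i) Condition (2) reads $t\psi(t)\psi'(t)\ge\alpha t^2\psi'(t)^2$. Thus $\psi\psi'\ge0$ and $t|\psi'|\le p|\psi|$ on $(0,1]$. The first inequality makes $|\psi|$ non-decreasing, so $\psi$ does not change sign and is monotone. The second makes $t^{-2p}\psi(t)^2$ non-increasing. Therefore $t^p|\psi(1)|\le|\psi(t)|\le|\psi(1)|$.

(ii) If $g^\top(\theta-\vartheta)\ne0$, then $\psi(t)$ has the sign of $g^\top(\theta-\vartheta)$ for small $t>0$. By (i), so does $\psi(1)=f_\theta-f_\vartheta$. Every point of the hyperplane within the ball is a limit of points of the ball from either side. The claim follows by continuity. □

### EC.1.2. Two Auxiliary Lemmas

**Lemma EC.1.** *Let $h(\theta)=\pm(f_\theta-f_{\theta^*})$, with either sign. Let $\vartheta_1,\dots,\vartheta_J$ be centers, and let $y\in\Theta$ satisfy $h(y)\le0$. For non-negative weights $w_0,\dots,w_J$ summing to one,*
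$$
h\Big(w_0y+\sum_{j=1}^Jw_j\vartheta_j\Big)\le w_0^p\,h(y)+p\sum_{j=1}^Jw_j|h(\vartheta_j)|. \tag{EC.1}
$$
*In particular, if $w_0=0$, then*
$$
\Big|h\Big(\sum_jw_j\vartheta_j\Big)\Big|\le p\sum_jw_j|h(\vartheta_j)|. \tag{EC.2}
$$

*Proof.* Discard centers of weight zero. Order the rest so that $a_j=|h(\vartheta_j)|$ is non-decreasing. Put $W_j=w_0+\dots+w_j$ and $s_j=W_{j-1}/W_j$. Starting from $v_0=y$ and $b_0=h(y)$, define
$$
v_j=\vartheta_j+s_j(v_{j-1}-\vartheta_j),\qquad b_j=s_j^pb_{j-1}+(1-s_j^p)a_j .
$$
Since $b_0\le0$ and the $a_j$ are sorted, $b_{j-1}\le a_j$ for every $j$. Suppose $h(v_{j-1})\le b_{j-1}$. By Lemma 1(i), for some $\lambda\in[s_j^p,1]$,
$$
h(v_j)=\lambda h(v_{j-1})+(1-\lambda)h(\vartheta_j)\le\lambda b_{j-1}+(1-\lambda)a_j\le b_j .
$$
Hence $h(v_J)\le b_J$, and $v_J$ is the convex combination in (EC.1). Also,
$$
W_j^pb_j-W_{j-1}^pb_{j-1}=(W_j^p-W_{j-1}^p)a_j\le pw_ja_j .
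$$
Summing over $j$ proves (EC.1). For (EC.2), take $y=\theta^*$ and use both signs. □

In one dimension, requiring (2) at every point makes $|f'|$ a weight in the reverse Hölder class $RH_\infty$ [5]. The next lemma is a doubling estimate for such weights, which we prove directly.

**Lemma EC.2.** *Suppose every point of $\Theta$ is a center, and let $k=k_\alpha$. There is $B_0\ge2^p$, depending only on $\alpha$ and $\beta_\Theta/\gamma$, such that*
$$
|f_\theta-f_v|\le B_0s^{-k}\,|f_{v+s(\theta-v)}-f_v|
$$
*whenever $\mathbb B(v,\gamma)\subset\Theta$, $\theta\in\Theta$ and $s\in(0,1]$.*

*Proof.* Choose a maximizer $u\in(0,1)$ in (1). For $k>1$ the maximum is attained in the interior, and for $k=1$ we take $u=1/2$. Then $p/(1+u)=k/(1+u^k)$. Set $t_0=\gamma/(2\beta_\Theta)\le1/2$ and $B_0=(2/t_0)^pu^{-k}$.

The function $\psi(t)=f_{v+t(\theta-v)}-f_v$ is defined on $[-t_0,1]$. It is monotone by Lemma 1(i), applied at an endpoint, and we may assume it is non-decreasing. If $s\ge t_0$, then $\psi(1)\le t_0^{-p}\psi(s)$, which suffices. So let $s<t_0$.

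For $0<t\le t_0$, apply (2) at $t$ with center $-ut$, and at $-t$ with center $ut$:
$$
(1+u)t\,\psi'(t)\le p\,[\psi(t)-\psi(-ut)],\qquad (1+u)t\,\psi'(-t)\le p\,[\psi(ut)-\psi(-t)].
$$
With $S(t)=\psi(t)-\psi(-t)$, their sum is $(1+u)tS'(t)\le p[S(t)+S(ut)]$. Thus $Q(t)=S(t)/t^k$ satisfies
$$
tQ'(t)\le\eta\,[Q(ut)-Q(t)],\qquad \eta=\frac{ku^k}{1+u^k}.
$$
Let $M=S(s)/(us)^k$. Since $S$ is non-decreasing, $Q\le M$ on $[us,s]$. Moreover,
$$
\frac{d}{dt}\big[t^\eta(Q(t)-M)\big]\le\eta t^{\eta-1}\,[Q(ut)-M].
$$
Induction over the intervals $[su^{-j},su^{-j-1}]$, $j\ge0$, now gives $Q\le M$ on $[s,t_0]$.

Lemma 1(i), with center $s$ and endpoint $-s$, gives $S(s)\le2^p\psi(s)$. Consequently,
$$
\psi(1)\le t_0^{-p}\psi(t_0)\le t_0^{-p}S(t_0)\le t_0^{k-p}(us)^{-k}\,2^p\psi(s)\le B_0s^{-k}\psi(s).\qquad\square
$$

### EC.1.3. Proof of Proposition 1

Write $h=h_z$, changing its sign if necessary so that $h(\theta)\le0$. Add the point $\theta_0=\theta^*$ with coefficient $c_0=1-\sum_{j\ge1}c_j$. Then $h(\theta_0)=0$ and $\theta=\sum_{j\ge0}c_j\theta_j+e$. With $c_j^\pm$ denoting positive and negative parts, put
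$$
T=\sum_{j\ge0}c_j^+=1+\sum_{j\ge0}c_j^-\le1+\sum_{j\ge1}|c_j|,\qquad E_\pm=\sum_{j\ge0}c_j^\pm|h(\theta_j)|,
$$
$$
y_+=\frac1T\sum_{j\ge0}c_j^+\theta_j,\qquad y_-=\frac1T\Big(\theta+\sum_{j\ge0}c_j^-\theta_j\Big).
$$
Both points lie in $\Theta$, and $y_--y_+=e/T$. In cases (a) and (b), all $\theta_j$ are centers. So (EC.2) applied to $y_+$, together with the Lipschitz bound, gives
$$
|h(y_-)|\le(pE_++\kappa_f\|e\|)/T. \tag{EC.3}
$$

*(a)* By (EC.1), $h(y_-)\le-T^{-p}|h(\theta)|+pE_-/T$. Combining this with (EC.3),
$$
|h(\theta)|\le T^{p-1}\big(pE_++pE_-+\kappa_f\|e\|\big). \tag{EC.4}
$$
This implies (4) with $k=B=p$.

*(b)* We show (4) with $B=4pB_0$. If $T\le2$, it follows from (EC.4) and $B_0\ge2^p$.

If $T>2$, let $v=\sum_jc_j^-\theta_j/(T-1)$. The set $\Theta_0$ is convex, so $v\in\Theta_0$. By (EC.2), $|h(v)|\le2pE_-/T$. Since $y_-=v+(\theta-v)/T$, Lemma EC.2 and (EC.3) yield
$$
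|h(\theta)|\le|h(v)|+B_0T^k\big(|h(y_-)|+|h(v)|\big)\le4B_0T^{k-1}\big(pE_++pE_-+\kappa_f\|e\|\big).
$$

*(c)* Let $g=\nabla f_{\theta^*}$. If $g=0$, then $f$ is constant on $\Theta$ and there is nothing to prove. Otherwise, set $\gamma'=\min\{\gamma,1/(2\chi)\}$. On $\mathbb B(\theta^*,\gamma')$ we have $\|\nabla f-g\|\le\|g\|/2$.

For $\|\Delta\|\le\gamma'$, project $\theta^*+\Delta$ onto the hyperplane through $\theta^*$ normal to $g$. The projection lies in the same ball, and $h$ vanishes there by Lemma 1(ii). Integrating along the normal gives
$$\tfrac12|g^\top\Delta|\le|h(\theta^*+\Delta)|\le\tfrac32|g^\top\Delta|.$$
For general $\theta^*+\Delta\in\Theta$, apply this to $t\Delta$ with $t=\gamma'/(2\beta_\Theta)$, and use Lemma 1(i):
$$
\tfrac t2\,|g^\top\Delta|\le|h(\theta^*+\Delta)|\le\tfrac32t^{1-p}\,|g^\top\Delta| .
$$
Linearity of $\Delta\mapsto g^\top\Delta$ now gives (4) with $k=1$ and $B=3t^{-p}$. □

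## Appendix EC.2: Proofs for Section 3

**Lemma EC.3.** *Let $q_i(\theta)$ be real-valued, $\mathcal H_i$-measurable and $L$-Lipschitz on $\Theta$, and let $b>0$. With probability at least $1-\delta$, for all $n\le N$ and $\theta\in\Theta$,*
$$
\sum_{i<n}\epsilon_iq_i(\theta)\ge b\sum_{i<n}q_i(\theta)^2\quad\Longrightarrow\quad\sum_{i<n}q_i(\theta)^2\le\varrho(b,L)^2 .
$$

*Proof.* Let $\eta=\sigma/(bLN)$ and $\Lambda=d\log(1+2\beta_\Theta/\eta)+\log(4N/\delta)\ge1$. Take an $\eta$-net of $\Theta$ with at most $(1+2\beta_\Theta/\eta)^d$ points.

For a net point $\theta'$ and $u=b/(2\sigma^2)$, the process $\exp\sum_{i<n}[u\epsilon_iq_i(\theta')-u^2\sigma^2q_i(\theta')^2/2]$ is a supermartingale. Apply Ville's inequality, the sub-Gaussian tail bound and a union bound. With probability at least $1-\delta$, for all $n\le N$ and all net points,
$$
\sum_{i<n}\epsilon_iq_i(\theta')\le\frac b4\sum_{i<n}q_i(\theta')^2+\frac{2\sigma^2\Lambda}b,\qquad \max_{i\le N}|\epsilon_i|\le\sigma\sqrt{2\Lambda}.
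$$
Suppose $\theta$ satisfies the premise, and put $Q=\sum_{i<n}q_i(\theta)^2$. Its nearest net point has $\sum_{i<n}q_i(\theta')^2\le2Q+2\sigma^2/b^2$. Therefore
$$
bQ\le\frac b2Q+\frac{\sigma^2}{b}\Big(\frac12+2\Lambda+\sqrt{2\Lambda}\Big).
$$
It follows that $Q\le8\sigma^2\Lambda/b^2=\varrho(b,L)^2$. □

*Proof of Theorem 1.* (i) The loss at $\hat\theta_n$ is at most the loss at $\theta^*$. Since $\Phi''\ge\underline\kappa_\phi$, this gives
$$\sum_{i<n}\epsilon_ih_{Z_i}(\hat\theta_n)\ge\frac{\underline\kappa_\phi}2\sum_{i<n}h_{Z_i}(\hat\theta_n)^2.$$
Apply Lemma EC.3 with $q_i=h_{Z_i}$.

(ii) Let $q_i(\theta)=\nabla f_\theta(Z_i)^\top(\theta-\theta^*)$, which is $(\kappa_f+2\beta_\Theta\hbar_f)$-Lipschitz. At a stationary point, the derivative of the loss in the feasible direction $\theta^*-\hat\theta_n$ is non-negative. Together with (2), this gives
$$
\sum_{i<n}\epsilon_iq_i(\hat\theta_n)\ge\sum_{i<n}\big[\phi(f_{\hat\theta_n}(Z_i))-\phi(f_{\theta^*}(Z_i))\big]q_i(\hat\theta_n)\ge\alpha\underline\kappa_\phi\sum_{i<n}q_i(\hat\theta_n)^2 .
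$$
The last sum equals $\|\hat\theta_n-\theta^*\|_{\hat V_n}^2$, so Lemma EC.3 applies. □

## Appendix EC.3: Proofs for Section 4

We use the elliptical potential lemma [1, Lemma 11]. If $x_1,\dots,x_m\in\mathbb R^d$ have norm at most $K$, and $U_j=\nu I+\sum_{l<j}x_lx_l^\top$ with $\nu>0$, then
$$
\sum_{j=1}^m\min\{1,\|x_j\|^2_{U_j^{-1}}\}\le2d\log(1+mK^2/\nu). \tag{EC.5}
$$

### EC.3.1. Proof of Theorem 2

Work on the event of Theorem 1(i), so that $\theta^*\in\Theta_n$ for all $n$. Put $\Delta_n=\tilde\theta_n-\theta^*$ and $h_{in}=h_{Z_i}(\tilde\theta_n)$. Optimism and Assumption 4 give $\mathsf{reg}_n\le\mu|h_{nn}|$. The triangle inequality gives $\sum_{i<n}h_{in}^2\le4\rho^2$.

Fix an integer $m$ with $2D<m\le N$, and let $\mathcal I$ consist of the $m$ rounds with the largest regret. Set $\nu=\rho^2/\kappa_f^2$. For $i\in\mathcal I$, define
$$
U_i=\nu I+\sum_{n\in\mathcal I,\,n>i}\Delta_n\Delta_n^\top,\qquad w_i=\|\Delta_i\|_{U_i^{-1}},\qquad S_i=\sum_{n\in\mathcal I,\,n>i}h_{in}^2 .
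$$
Applying (EC.5) in reverse order gives $\sum_{i\in\mathcal I}\min\{1,w_i^2\}\le D$. Exchanging the order of summation gives $\sum_{i\in\mathcal I}S_i\le4\rho^2m$. So the average over $\mathcal I$ of
$$\frac mD\min\{1,w_i^2\}+\frac{S_i}{4\rho^2}$$
is at most $2$. Because $2D/m<1$, some $i\in\mathcal I$ has both $w_i^2\le2D/m$ and $S_i\le8\rho^2$.

For this $i$, let $c_n=\Delta_n^\top U_i^{-1}\Delta_i$ for $n\in\mathcal I$ with $n>i$, and let $e=\nu U_i^{-1}\Delta_i$. Then
$$
\Delta_i=\sum_nc_n\Delta_n+e,\qquad \|c\|_2^2+\|e\|^2/\nu=w_i^2 .
$$
Hence $\|c\|_1\le\sqrt m\,w_i\le\sqrt{2D}$ and $\kappa_f\|e\|\le\rho w_i$. All optimistic parameters lie in $\Theta_0$. So (4) at $z=Z_i$ and the Cauchy–Schwarz inequality give
$$
\mathsf{reg}_i\le\mu B(1+\sqrt{2D})^{k-1}\big(w_i\sqrt{S_i}+\rho w_i\big)\le\Gamma/\sqrt m .
$$
Thus the $m$-th largest one-step regret is at most $\Gamma/\sqrt m$ for every $m>2D$. The remaining terms total at most $2\beta_rD$. Summing over $m$ proves the first bound.

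Under the gap condition, a term with $m>2D$ is zero unless $m\le\Gamma^2/\Delta_{\min}^2$. Summing over these $m$ proves the second bound. □

### EC.3.2. Proof of Theorem 3

The upper bound follows from Theorem 2 and Proposition 1(b), with $\gamma=1/2$ and $\delta=1/N$, together with $\mathsf{Regret}_N\le N$. We prove the lower bound, writing $k=k_\alpha$.

*The model.* Let $\xi$ be standard normal, and define $\Psi(t)=\mathbb E\,\psi_k(t+\xi/\sqrt d)$. This function is smooth, odd and increasing. Since $\psi_k$ is increasing, averaging (3) over shifts shows that $\Psi$ also satisfies (3). Among intervals of length $2t$, the integral of $\psi_k'$ is smallest on $[-t,t]$. Hence $\Psi(t)=[\Psi(t)-\Psi(-t)]/2\ge t^k$ for $t\ge0$.

Let $\mathcal A=\{\pm d^{-1/2}\}^d$. There is a constant $C\ge1$, depending only on $k$, such that
$$
|\Psi|,\ |\Psi'|,\ |\Psi''|/\sqrt d\le C\ \text{ on }[-1,1],\qquad 2^{-d}\sum_{a\in\mathcal A}\Psi(a^\top\theta)^2\le Cd^{-k}\ \text{ for }\|\theta\|\le1 .
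$$
The bound on $\Psi''$ uses $\Psi''(t)=\sqrt d\,\mathbb E[\xi\psi_k'(t+\xi/\sqrt d)]$. The last bound follows from Jensen's inequality, because $\sqrt d\,a^\top\theta+\xi$ is sub-Gaussian with variance proxy $2$ when $a$ is uniform.

Use standard Gaussian noise, and set
$$
r(a;\theta)=f_\theta(a)=\tfrac12+G\,\Psi(a^\top\theta),\qquad G=\frac1{8C}\min\Big\{1,\sqrt{d^{k+1}/N}\Big\}.
$$
Every parameter is a center, by (3) for $\Psi$ and $P(k)=1/\alpha$. Rewards lie in $[0,1]$, and gradients have norm at most $1$. Hessians have norm at most $GC\sqrt d$, which is at most $1$ if $N\ge d^{k+2}$. Draw $\omega$ uniformly from $\mathcal A$, and set $\theta^*=\omega/2$.

*The decision sets.* Let $\mathcal F_n=(A_i,Y_i)_{i<n}$, and let $\pi_n$ be the posterior of $\theta^*$ given $\mathcal F_n$. It is proportional to $\exp(-\frac12\sum_{i<n}(Y_i-f_\theta(A_i))^2)$, so it is the same function of $\mathcal F_n$ for every policy. Offer
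$$
\mathcal A_n=\big\{a\in\mathcal A:\ \mathbb E_{\theta\sim\pi_n}\Psi(a^\top\theta)^2\le2Cd^{-k}\big\}.
$$
This set is symmetric. By Markov's inequality, it contains at least half of $\mathcal A$. It is determined by $\mathcal F_n$, so it reveals nothing further about $\omega$.

*The learner's reward and information.* Given $\mathcal F_n$, the decision $A_n\in\mathcal A_n$ is independent of $\omega$. Therefore $\mathbb E\,\Psi(A_n^\top\theta^*)^2\le2Cd^{-k}$, and so
$$
\mathbb E\,r(A_n;\theta^*)\le\tfrac12+G\sqrt{2C}\,d^{-k/2}.
$$
Comparing the law of each response with $\mathcal N(1/2,1)$, the chain rule for mutual information gives
$$
I(\omega;\mathcal F_n)\le\frac{G^2}2\sum_{i<n}\mathbb E\,\Psi(A_i^\top\theta^*)^2\le NG^2Cd^{-k}\le d/64 .
$$

*The best available reward.* Fix $S\subset\mathcal A$ containing at least half of the cube. Let $\zeta$ be the Hamming distance from a uniform vertex to $S$. The bounded-differences bound on the moment generating function [3, Section 6.1] states that $\mathbb Ee^{s(\zeta-\mathbb E\zeta)}\le e^{s^2d/8}$ for all real $s$. Taking $s=\pm1/2$ gives
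$$
\tfrac12\,e^{d/8}\,\mathbb P(\zeta>d/4)\le\mathbb Ee^{\zeta/2}\,\mathbb Ee^{-\zeta/2}\le e^{d/16}.
$$
Let $E_n$ be the event that $\omega$ has Hamming distance more than $d/4$ from $\mathcal A_n$. Under the product of the marginal laws of $\omega$ and $\mathcal F_n$, its probability is therefore at most $2e^{-d/16}$. Data processing for relative entropy, as in Fano's inequality, yields
$$
\mathbb P(E_n)\le\frac{d/64+\log2}{d/16-\log2}\le\frac12\qquad\text{for }d\ge67 .
$$
Outside $E_n$, some $a\in\mathcal A_n$ has $a^\top\theta^*\ge1/4$, and hence reward at least $1/2+4^{-k}G$. On $E_n$, the best reward is at least $1/2$ by symmetry. Consequently,
$$
\mathbb E[\mathsf{reg}_n]\ge G\Big(\frac{4^{-k}}2-\sqrt{2C}\,d^{-k/2}\Big)\ge4^{-k-1}G
$$
once $d\ge d_\alpha$. Summing over $n$ bounds the regret averaged over $\omega$, and therefore the worst-case regret. □

### EC.3.3. Proof of Theorem 4

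Work on the event of Theorem 1(ii), and suppose the eigenvalue condition holds. Fix $n>\tau$. The ellipsoid $\{\theta:\|\theta-\hat\theta_n\|_{\hat V_n}\le\hat\rho\}$ contains $\theta^*$ and lies in $\mathbb B(\hat\theta_n,\gamma_n)\subset\mathbb B(\theta^*,2\gamma_n)\subset\Theta$.

*One-step regret.* The index in (5) is the maximum of the linearized reward over this ellipsoid. Let $\tilde\theta_n$ attain that maximum for $A_n$. Write $\tilde\Delta=\tilde\theta_n-\theta^*$, $\hat\Delta=\hat\theta_n-\theta^*$ and $g_i=\nabla f_{\theta^*}(Z_i)$.

Linearization changes the reward by at most $\hbar_r\gamma_n^2/2$ on the ellipsoid. By optimism, Assumption 4' and Taylor's theorem,
$$
\mathsf{reg}_n\le r_n(Z_n;\tilde\theta_n)-r_n(Z_n;\theta^*)+\hbar_r\gamma_n^2\le\mu|g_n^\top\tilde\Delta|+(2\mu\hbar_f+4\hbar+\hbar_r)\gamma_n^2 .
$$
Call a round $i>\tau$ *steep* if $\|g_i\|>8\hbar_f\gamma_i$. If $n$ is not steep, then $|g_n^\top\tilde\Delta|\le16\hbar_f\gamma_n^2$, so $\mathsf{reg}_n\le H\gamma_n^2$.

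*Gradients in steep rounds.* Let $i<n$ be steep, so that $\|g_i\|>8\hbar_f\gamma_n$. Let $\bar\theta$ be the projection of $\hat\theta_n$ onto the hyperplane through $\theta^*$ normal to $g_i$. Then $\|\bar\theta-\theta^*\|\le\gamma_n<\gamma$.

By Lemma 1(ii), $\nabla f_{\bar\theta}(Z_i)=bg_i$ for a scalar $b$. The Hessian bound gives $|b-1|\,\|g_i\|\le\hbar_f\gamma_n$, so $b\ge7/8$. It also gives
$$
\|\nabla f_{\hat\theta_n}(Z_i)-bg_i\|\le\hbar_f\frac{|g_i^\top\hat\Delta|}{\|g_i\|}\le\frac{|g_i^\top\hat\Delta|}{8\gamma_n}.
$$
Hence, for every $v$ with $\|v\|\le2\gamma_n$,
$$
\tfrac78|g_i^\top v|\le|\nabla f_{\hat\theta_n}(Z_i)^\top v|+\tfrac14|g_i^\top\hat\Delta| .
$$
Let $W_n$ be the sum of $g_ig_i^\top$ over steep rounds $i<n$. Minkowski's inequality gives
$$\tfrac78\|v\|_{W_n}\le\|v\|_{\hat V_n}+\tfrac14\|\hat\Delta\|_{W_n}.$$
Taking $v=\hat\Delta$ yields $\|\hat\Delta\|_{W_n}\le8\hat\rho/5$. Taking $v=\tilde\Delta$ then yields $\|\tilde\Delta\|_{W_n}\le96\hat\rho/35$.

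*Summation.* Put $U_n=W_n+(\hat\rho/\gamma)^2I$. Since $\|\tilde\Delta\|\le\gamma$, we have $\|\tilde\Delta\|_{U_n}\le3\hat\rho$. For steep $n$, using also $\mathsf{reg}_n\le\beta_r$,
$$
\mathsf{reg}_n\le(\beta_r+3\mu\hat\rho)\min\{1,\|g_n\|_{U_n^{-1}}\}+H\gamma_n^2 .
$$
Sum over the steep rounds using the Cauchy–Schwarz inequality and (EC.5). Adding the other rounds and the exploration cost $\beta_r\tau$ completes the proof. □

### EC.3.4. Proof of Corollary 1

Set
$$
\tau=\Big\lceil\max\Big\{\frac{8\kappa_f^2}{\underline\lambda}\Big(d\log\Big(1+\frac{10\beta_\Theta\hbar_f}{\sqrt{\underline\lambda}}\Big)+\log\frac d\delta\Big),\ \frac{16\hat\rho^2}{\underline\lambda\gamma^2},\ 2\hat\rho\sqrt{\frac{HN}{\beta_r\underline\lambda}}\Big\}\Big\rceil. \tag{EC.6}
$$
If $\tau\ge N$, the regret is at most $\beta_r\tau$ and we are done. Otherwise, let $V(\theta)=\sum_{i\le\tau}\nabla f_\theta(Z_i)\nabla f_\theta(Z_i)^\top$. For fixed $\theta$, the matrix Chernoff inequality [15, Theorem 1.1] gives
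$$
\mathbb P\{\lambda_{\min}(V(\theta))\le\underline\lambda\tau/2\}\le d\exp\big(-\underline\lambda\tau/(8\kappa_f^2)\big).
$$
The map $\theta\mapsto\lambda_{\min}(V(\theta))^{1/2}$ is $\hbar_f\sqrt\tau$-Lipschitz. Take a union bound over a net of radius $\sqrt{\underline\lambda}/(5\hbar_f)$, and note that $2^{-1/2}-1/5>1/2$. With probability at least $1-\delta$, we get $\lambda_{\min}(V(\theta))\ge\underline\lambda\tau/4$ for all $\theta\in\Theta$.

Since $\hat V_n\succeq V(\hat\theta_n)$ for $n>\tau$, Theorem 4 applies with $\gamma_n^2=4\hat\rho^2/(\underline\lambda\tau)\le\gamma^2/4$. By (EC.6), $H\sum_n\gamma_n^2\le\beta_r\tau$. Substituting $\hat\rho=\tilde O(\sqrt d)$ gives the stated bound. □
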